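\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[top=2cm, bottom=2cm, left=2cm, right=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hr}{\textnormal{hr}}
\newcommand{\whr}{\textnormal{whr}}
\newcommand{\lr}{\textnormal{lr}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{The restrictiveness of the multivariate hazard rate orders and of the multivariate likelihood ratio order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fried \cite{FriedHR} showed that one uniformly random distribution on $n$ points is smaller than an independent one in the hazard rate order with probability $2^{-(n-1)}$. We find the leading term of the logarithm of this probability for the two multivariate hazard rate orders of Hu, Khaledi and Shaked on the grid $\{1,\ldots,n\}^d$, for every fixed $d\geq2$ as $n\to\infty$. In the plane the probability is $n^{-(1+o(1))n}$ for the weak order and $n^{-(3/2+o(1))n}$ for the strong one. In general it is $\exp(-(d\gamma+o(1))n(\log n)^{d-1})$, where $\gamma$ is a persistence exponent of a pair of Brownian sheets with $d-1$ parameters. For $d\geq 3$ we do not evaluate $\gamma$, but we show that it is positive, finite and strictly larger for the strong order. For the multivariate likelihood ratio order with $d\geq2$ the probability is $n^{-2n^d}e^{O(n^d)}$.
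\end{abstract}

\section{Introduction}

This work asks how much is assumed when the lifetimes of two systems of dependent components are assumed to be ordered. Fried \cite{FriedST} proposed to measure the \emph{restrictiveness} of a stochastic order by the probability that it holds between two independent uniformly random distributions. On $n$ points of the line this probability is $1/n$ for the usual stochastic order, $1/n!$ for the likelihood ratio order \cite{FriedST} and $2^{-(n-1)}$ for the hazard rate order \cite{FriedHR}. These results concern a single lifetime. For $d$ lifetimes, reliability theory uses the two multivariate hazard rate orders of \cite{HKS} and the multivariate likelihood ratio order of \cite{Holley,KR} (see \cite[6.D and 6.E]{SS}). We determine the restrictiveness of all three, on the logarithmic scale and with the sharp constant, in every fixed dimension.

The univariate formula reflects the fact that the $n-1$ nontrivial hazard rates of a uniformly random distribution are independent. On a grid with $n^d$ points there are about $dn^d$ hazard rates, one for each point and direction, and they are strongly dependent. Nevertheless, the dimension reduction of \cite{FriedHR} survives in an asymptotic form. Cut the grid into $n$ slices in each of the $d$ directions. We show that, to leading order, the $dn$ slices behave as if they were independent, although every point lies in $d$ of them, and that each one poses a persistence problem in dimension $d-1$.

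Comparability has been connected with persistence before. The value $1/n$ was derived from Sparre Andersen's theorem in \cite{CCGO}, and integrated random walks were used for majorization in \cite{JKM}. Closest in spirit is \cite{CM}, where comparability of two random permutations in the Bruhat order is treated as a two-dimensional persistence event. Persistence of a single Brownian sheet was studied in \cite{CKS,LS,Molchan}. We know of no earlier estimates for the three orders considered here.

\bigskip

The results are stated in Section \ref{sec; main} and the tools are collected in Section \ref{sec; pre}. Section \ref{sec; exp} deals with the persistence exponents, Section \ref{sec; hr} with the hazard rate orders and Section \ref{sec; lr} with the likelihood ratio order.

\section{Main results}\label{sec; main}

Let $[n]=\{1,\ldots,n\}$ and let $\Delta^n_d$ be the simplex of probability distributions on $[n]^d$. For vectors, $\leq$, $\wedge$ and $\vee$ are understood coordinatewise. The survival function of $\theta\in\Delta^n_d$ is $\bar\theta(x)=\sum_{y\geq x}\theta_y$. For $\theta,\theta'\in\Delta^n_d$ with positive entries, the weak multivariate hazard rate order, the (strong) multivariate hazard rate order and the multivariate likelihood ratio order are defined by
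\begin{align*}
\theta\leq_\whr\theta'&\iff \bar\theta'/\bar\theta\text{ is nondecreasing on }[n]^d,\\
\theta\leq_\hr\theta'&\iff \bar\theta(x)\,\bar\theta'(y)\leq\bar\theta(x\wedge y)\,\bar\theta'(x\vee y)\text{ for all }x,y\in[n]^d,\\
\theta\leq_\lr\theta'&\iff \theta_x\,\theta'_y\leq\theta_{x\wedge y}\,\theta'_{x\vee y}\text{ for all }x,y\in[n]^d.
\end{align*}
Each relation implies the one above it, and for $d=1$ the first two are the hazard rate order. Throughout, $\Theta,\Theta'\sim\mathcal U(\Delta^n_d)$ are independent and uniformly distributed. In the plane our result is explicit:

\begin{theorem}\label{thm; plane}
Let $d=2$. As $n\to\infty$,
$$\PP(\Theta\leq_\whr\Theta')=n^{-(1+o(1))n}\quad\text{and}\quad\PP(\Theta\leq_\hr\Theta')=n^{-(3/2+o(1))n}.$$
\end{theorem}

For the general case let $W,W'$ be independent Brownian sheets on $[0,\infty)^D$, that is, continuous centered Gaussian processes with covariance $\prod_{j=1}^D\min\{s_j,t_j\}$. Set
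$$Y_\whr(t)=W(t)-W'(t),\qquad Y_\hr(t)=\min_{0\leq s\leq t}W(s)-W'(t),$$
and, for $*\in\{\whr,\hr\}$,
\begin{equation}\label{eq; gamma}
p_*(T)=\PP\left(Y_*\geq0\text{ on }[1,T]^D\right),\qquad\gamma_*(D)=\lim_{T\to\infty}\frac{-\log p_*(T)}{(\log T)^D}.
\end{equation}
Our main theorem is

\begin{theorem}\label{thm; main}
Fix $d\geq2$ and $*\in\{\whr,\hr\}$. Then
\begin{equation}\label{eq; main}
\lim_{n\to\infty}\frac{-\log\PP(\Theta\leq_*\Theta')}{n(\log n)^{d-1}}=d\,\gamma_*(d-1).
\end{equation}
For every $D\geq1$ the limits in \eqref{eq; gamma} exist, are positive and finite, and satisfy $\gamma_\hr(D)\geq(4-2\sqrt2)\gamma_\whr(D)$. Furthermore, $\gamma_\whr(1)=1/2$ and $\gamma_\hr(1)=3/4$.
\end{theorem}

If a sheet with no parameters is read as a standard normal variable, then $\gamma_*(0)=\log2$ and \eqref{eq; main} agrees for $d=1$ with the formula of \cite{FriedHR}. Since $4-2\sqrt2>1$, the two hazard rate orders differ already in the leading term as soon as $d\geq2$. The likelihood ratio order lives on a different scale:

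\begin{theorem}\label{thm; lr}
For every $d\geq2$ there are $c,C>0$ such that, for all $n\geq2$,
$$\left(\frac c{n^2}\right)^{n^d}\leq\PP(\Theta\leq_\lr\Theta')\leq\left(\frac C{n^2}\right)^{n^d}.$$
\end{theorem}

Thus, on the line, the logarithms of the probabilities for the hazard rate order and for the likelihood ratio order differ only by a factor of order $\log n$. In dimension $d\geq2$ they differ by a factor of order $n^{d-1}/(\log n)^{d-2}$.

\section{Preliminaries}\label{sec; pre}

From now on $d\geq2$ and $*$ are fixed, $D=d-1$, and we abbreviate $Y=Y_*$, $p=p_*$ and $\gamma=\gamma_*(D)$. The positive constants $c,C$ depend only on $d$ and may change from one occurrence to the next. For a vector $x$, we denote by $|x|$ the \emph{product} of its coordinates and by $1/x$ the vector of their reciprocals. We write $x=(i,z)_k$ if $x_k=i$ and $z\in[n]^D$ lists the remaining coordinates. For $f\colon[n]^d\to\R$ and $x=(i,z)_k$ define
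$$Af(x)=\frac1{|x|}\sum_{y\leq x}f(y),\qquad B_kf(x)=\frac1{|z|}\sum_{w\leq z}f((i,w)_k),\qquad H_kf=B_kf-Af.$$
Then $H_kf(x)=0$ if $i=1$, and
\begin{equation}\label{eq; AH}
Af(x)=\frac1i\sum_{a=1}^iB_kf((a,z)_k),\qquad H_kf(x)=(i-1)\big(Af(x)-Af(x-e_k)\big)\quad(i\geq2).
\end{equation}
For positive $f$ put $h_kf=H_kf/Af$.

\begin{definition}
A pair $(z,z')\in[n]^D\times[n]^D$ is \emph{admissible} if $z'=z$ in the case $*=\whr$, and if $z'\leq z$ in the case $*=\hr$. We denote by $\mathcal O$ the set of pairs $(E,E')$ of positive arrays on $[n]^d$ such that
\begin{equation}\label{eq; O}
h_kE((i,z)_k)\geq h_kE'((i,z')_k)\quad\text{for all }k\in[d],\ 2\leq i\leq n\text{ and admissible }(z,z').
\end{equation}
\end{definition}

\begin{lemma}\label{lem; O}
If all entries of $E,E'$ are independent standard exponential variables, then $\PP(\Theta\leq_*\Theta')=\PP((E,E')\in\mathcal O)$.
\end{lemma}

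\begin{proof}
We may obtain $\Theta,\Theta'$ from $E,E'$ by reflecting every coordinate and normalizing. Up to this reflection and constant factors, the survival functions are $S(x)=\sum_{y\leq x}E(y)$ and $S'(x)=\sum_{y\leq x}E'(y)$. Since $1-S(x-e_k)/S(x)=(1+h_kE(x))/x_k$, condition \eqref{eq; O} reads
\begin{equation}\label{eq; step}
\frac{S(x)}{S(x-e_k)}\geq\frac{S'(x')}{S'(x'-e_k)},\qquad x=(i,z)_k,\ x'=(i,z')_k.
\end{equation}
For $*=\whr$ this says that $S/S'$ is nondecreasing, as required. For $*=\hr$ the order says that $S(x\vee y)/S(x)\geq S'(y)/S'(x\wedge y)$ for all $x,y$. Applied to the pair $x-e_k,x'$, this is \eqref{eq; step}. Conversely, let $v$ move from $x\wedge y$ to $y$ by increasing unit steps. Then $x\vee v$ moves from $x$ to $x\vee y$ by the same steps, and agrees with $v$ in the coordinate that is being changed. Multiplying the corresponding inequalities \eqref{eq; step} gives the order.
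\end{proof}

We shall use the following known facts.
\begin{enumerate}[label=(F\arabic*)]
\item \cite{Pitt} Increasing events of a Gaussian vector with nonnegative covariances are nonnegatively correlated.
\item \cite{Nelson} If $\zeta,\zeta'$ are independent copies of a centered Gaussian vector and $0\leq r\leq1$, then $\PP(\zeta\in F,\ r\zeta+\sqrt{1-r^2}\,\zeta'\in F)\leq\PP(\zeta\in F)^{2/(1+r)}$ for every Borel set $F$.
\item \cite[Theorem 2.1.1]{AT} The supremum of a bounded centered Gaussian process with variances at most $\sigma^2$ exceeds its mean by $y$ with probability at most $e^{-y^2/(2\sigma^2)}$.
\item \cite{KMT} A sum of $N$ independent standard exponential variables can be coupled with a normal variable of mean and variance $N$ so that, for all $y>0$, they differ by more than $C\log N+y$ with probability at most $Ce^{-cy}$.
\item \cite{Borell,Prekopa} Let $R$ have a log-concave density on an affine subspace. Then $y\mapsto\PP(R-y\in F)$ is log-concave for every closed convex set $F$, and $\EE|\lambda(R)|^{2\beta}\leq C_\beta(\EE\lambda(R)^2)^\beta$ for every linear functional $\lambda$ and $\beta\geq1$.
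\end{enumerate}
When (F1) and (F2) are applied to sheets, the events are decreasing limits of events that depend on finitely many values.

Our last tool replaces \v Sid\'ak's inequality \cite{Sidak} for vectors that are neither Gaussian nor symmetric. The rounding and the entropy count in its proof come from discrepancy theory (cf.\ \cite{Spencer}).

\begin{lemma}\label{lem; sidak}
Let $R$ be as in \textnormal{(F5)} with $\EE R=0$. Let $\lambda_j$ be finitely many linear functionals with $\Var\lambda_j(R)\leq\sigma_j^2$, let $t_j>0$ and let $\beta\geq1$. Then, with $C_\beta$ depending only on $\beta$,
$$\PP\big(|\lambda_j(R)|\leq t_j\text{ for all }j\big)\geq\exp\Big(-C_\beta\sum_j(\sigma_j/t_j)^\beta\Big).$$
\end{lemma}

\begin{proof}
The function $F(y)=\PP(|\lambda_j(R-y)|\leq t_j\text{ for all }j)$ is log-concave. Let $\kappa_j(y)=\lfloor\lambda_j(y)/t_j+1/2\rfloor$ and $\kappa=(\kappa_j)_j$. Clearly $F(y)\geq\PP(\kappa(R)=\kappa(y))$. By Jensen's inequality and the subadditivity of Shannon entropy,
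$$\log F(0)\geq\EE\log F(R)\geq-\Ent(\kappa(R))\geq-\sum_j\Ent(\kappa_j(R)).$$
Put $a=\EE|\kappa_j(R)|$. Comparing $|\kappa_j(R)|$ with the geometric distribution of mean $a$, and accounting for the sign, we get
$$\Ent(\kappa_j(R))\leq\log(1+a)+a\log(1+1/a)+\min\{1,a\}\leq3\sqrt a.$$
Finally, $|\kappa_j(R)|\leq|2\lambda_j(R)/t_j|^{2\beta}$, so $a\leq C_\beta(\sigma_j/t_j)^{2\beta}$ by (F5).
\end{proof}

\section{The persistence exponents}\label{sec; exp}

For a single sheet, the arguments for existence and positivity in the next lemma are standard (cf.\ \cite{LS,Molchan}).

\begin{lemma}\label{lem; exist}
The limits in \eqref{eq; gamma} exist, are positive and finite, and $\gamma_\hr(D)\geq(4-2\sqrt2)\gamma_\whr(D)$. Moreover, for $0<\eps<1$,
\begin{equation}\label{eq; CM}
\PP\left(Y(t)\geq-\eps|t|^{1/2}\text{ on }[1,T]^D\right)\leq p(T)^{1-\eps}\exp\left(\eps(1+\log T)^D\right).
\end{equation}
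\end{lemma}

\begin{proof}
The field $Y$ is increasing in $(W,-W')$, and rescaling a time coordinate multiplies it in law by a positive constant. Covering $[1,T]^D$ by rescaled copies of $[1,T_0]^D$, we obtain from (F1) that $p(T)\geq p(T_0)^{\lceil\log T/\log T_0\rceil^D}$. Hence the limit exists and equals the infimum over $T>1$. It is finite because, for large $a$, the independent events $\{W\geq-a\text{ on }[0,2]^D\}$ and $\{W'\leq-a\text{ on }[1,2]^D\}$ have positive probability.

For positivity, consider the variables $W(t)/|t|^{1/2}$ at the points $t=(L^{a_1},\ldots,L^{a_D})\in[1,T]^D$, $a\in\mathbb Z^D$. Their number is $N\geq(\log T/\log L)^D$ and their correlations are $L^{-\|a-a'\|_1/2}$. For a large constant $L$ the covariance matrix has its spectrum in $[2/3,4/3]$, so their density is at most $2^{N/2}$ times that of $N$ independent centered normal variables of variance $4/3$. Thus $p_\whr(T)\leq2^{-N/2}$.

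If $Y_\hr(t)\geq0$, then $-W'(t)\geq0$ and $(W(t)-W'(t))/\sqrt2\geq0$. By (F2) with $r=1/\sqrt2$, we get $p_\hr(T)\leq p_\whr(T)^{4-2\sqrt2}$.

Finally, the left-hand side of \eqref{eq; CM} is the probability of the event defining $p(T)$ after $W'$ is shifted by $-\eps\prod_j\min\{t_j,\sqrt{t_j}\}$. On $[0,T]^D$ this shift has squared Cameron--Martin norm $\eps^2(1+\frac14\log T)^D$. The $L^{1/\eps}$-norm of the density of the shifted law is therefore at most $\exp(\eps(1+\log T)^D)$, and H\"older's inequality gives \eqref{eq; CM}.
\end{proof}

The harmonic function in the next proof is of the kind used in \cite{VW} for obliquely reflected Brownian motion. A related exponent for two running maxima was computed in \cite{BK}.

\begin{lemma}\label{lem; 34}
We have $\gamma_\whr(1)=1/2$ and $\gamma_\hr(1)=3/4$.
\end{lemma}

\begin{proof}
The arcsine law gives $p_\whr(T)=\frac1\pi\arcsin T^{-1/2}$. For $*=\hr$, put $L(t)=-\min_{[0,t]}W$ and $Z=W+L\geq0$. Then $Y=-W'-L$, and $L$ increases only when $Z=0$. Let $\tau=\inf\{t\geq1:Y(t)\leq0\}$. By the strong Markov property of $W'$, the process $Y$ takes negative values immediately after $\tau$, so $p(T)=\PP(\tau>T)$. On the quadrant $y,z\geq0$ let
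$$f(y,z)=\operatorname{Im}\,(z+\mathrm iy)^{3/2}.$$
This function is harmonic, vanishes for $y=0$ and satisfies $cy^{3/2}\leq f\leq(y^2+z^2)^{3/4}$. For $z=0$ we have $\partial_yf=\partial_zf=\frac32\sqrt{y/2}$, so the $dL$ term in It\^o's formula vanishes. Hence, on $\{Y(1)>0\}$, the process $f(Y,Z)$ started at time $1$ and stopped at $\tau$ is a local martingale. It is a martingale by the upper bound on $f$. Consequently,
$$\EE\big[f(Y(T),Z(T));\,\tau>T\big]=c_0>0\qquad\text{for all }T\geq1.$$
For $r>1$, H\"older's inequality and scaling give $c_0\leq C_rT^{3/4}p(T)^{1-1/r}$. Letting $T$ and then $r$ tend to infinity, we get $\gamma\leq3/4$. On the other hand, by (F1) and scaling,
$$c_0\geq cT^{3/4}\,\PP\big(\tau>T,\ Y(T)\geq\sqrt T\big)\geq cT^{3/4}p(T)\,\PP(Y(1)\geq1),$$
so $\gamma\geq3/4$.
\end{proof}

\section{The multivariate hazard rate orders}\label{sec; hr}

In this section $n$ is large and
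$$\ell=\log n,\qquad M=\lceil e^{\sqrt\ell}\rceil,\qquad\rho=\ell^{-d}.$$
Thus $\ell^C=o(M^c)$ and $M=n^{o(1)}$. Let $b_0=0$ and $b_j=\lfloor M(1+\rho/2)^{j-1}\rfloor$ for $j\geq1$. Let $J$ be the last index with $b_J\leq n/M$, and put $m=b_J$ and $\Gamma=\{b_1,\ldots,b_J\}^D$. Then
$$J\leq\ell^C,\qquad\frac n{2M}\leq m\leq\frac nM,\qquad1+\frac\rho4\leq\frac{b_{j+1}}{b_j}\leq1+\rho\quad(j\geq1).$$

\begin{definition}
The \emph{core} is $[m]^d$, and the $k$th \emph{arm} is the set of points $(i,z)_k$ with $i>m$ and $z\in[m]^D$. A \emph{cell} is a subset of an arm obtained by fixing $i$ and letting $z$ range over a product of intervals $(b_{j-1},b_j]$. A \emph{cell array} is a function on $[n]^d$ that is constant on every cell and vanishes outside the arms. It is \emph{Gaussian} if its values on the cells are independent centered normal variables, with variance $1/N$ on a cell of $N$ points.
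\end{definition}

The arms are disjoint, and this is the source of the factor $d$ in \eqref{eq; main}. There are at most $n\ell^C$ cells, and the size $N$ of the cell of the $k$th arm containing $(i,z)_k$ satisfies
\begin{equation}\label{eq; size}
N\geq\ell^{-C}\max\{|z|,M\}.
\end{equation}
For a cell array $g$, let $g^k$ agree with $g$ on the $k$th arm and vanish elsewhere. For $i>m$ define the following functions of $z\in[n]^D$:
$$G^k_i(z)=B_kg^k((i,z)_k),\qquad\bar G^k_i=\frac1{i-m}\sum_{a=m+1}^iG^k_a,\qquad\xi^k_i=G^k_i-\bar G^k_i.$$
For $i\leq m$ set $\xi^k_i=0$. Primes denote the same objects for a second array $g'$. For $x=(i,z)_k$ with $i>m$ we have
\begin{equation}\label{eq; ident}
Ag^k(x)=\frac{i-m}i\bar G^k_i(z),\qquad H_kg^k(x)=\xi^k_i(z)+\frac mi\bar G^k_i(z),\qquad\bar G^k_i=\bar G^k_n-\sum_{a=i+1}^n\frac{\xi^k_a}{a-m-1}.
\end{equation}

Let $t_j=1/b_j$ for $j\in[J]$ and $t_{J+1}=0$. Denote by $\varphi_j(y)$ the proportion of the interval $[t_{j+1},t_j]$ that lies below $1/y$. This is a nonnegative nonincreasing function of $y$. For $\mathbf j\in[J]^D$ let $\omega_{\mathbf j}$ be the increment of $W$ over the box $\prod_\nu[t_{j_\nu+1},t_{j_\nu}]$, and set
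\begin{equation}\label{eq; G}
G(z)=\sum_{\mathbf j\in[J]^D}\omega_{\mathbf j}\prod_{\nu=1}^D\varphi_{j_\nu}(z_\nu).
\end{equation}
The \emph{coefficients} $\omega_{\mathbf j}$ are independent, and $G(z)=W(1/z)$ for $z\in\Gamma$. The next lemma is the dimension reduction.

\begin{lemma}\label{lem; helmert}
Let $g$ be a Gaussian cell array. The functions $\xi^k_i$ and $\bar G^k_n$, where $k\in[d]$ and $m+2\leq i\leq n$, are independent. They are distributed as $(1-\frac1{i-m})^{1/2}G$ and $(n-m)^{-1/2}G$, respectively.
\end{lemma}

\begin{proof}
The $G^k_i$ are independent and identically distributed centered Gaussian vectors, and the listed functions are combinations of them with mutually orthogonal weight vectors of the stated lengths (Helmert's transformation). It remains to see that $G^k_i$ is distributed as $G$. On $\Gamma$ its covariance is $|z\wedge z'|/(|z||z'|)=\prod_\nu\min\{1/z_\nu,1/z'_\nu\}$, which is that of $G$. As a function of one coordinate $y=z_\nu$, the product $yG^k_i(z)$ is proportional to $y$ for $y\leq b_1$, affine on every $[b_{j-1},b_j]$ and constant for $y\geq m$. The same is true of $yG(z)$, and these properties determine a function from its values on $\Gamma$.
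\end{proof}

For the upper bound we need to know that discretizing and slightly relaxing the persistence event does not change its exponent.

\begin{lemma}\label{lem; grid}
Let $\pi_n$ be the probability that $W(1/z)-W'(1/z')\geq-M^{-1/4}|z'|^{-1/2}$ for all admissible $(z,z')\in\Gamma^2$. Then $\pi_n\leq\exp(-(\gamma-o(1))\ell^D)$.
\end{lemma}

\begin{proof}
Fix $0<\eps<1$ and let $v\in\{t_1,\ldots,t_J\}^D$. Consider the supremum of $(W(s)-W(s'))/|v|^{1/2}$ over $0\leq s,s'\leq v$ whose $\nu$th coordinates differ by at most $\rho v_\nu$ for every $\nu$. Its law does not depend on $v$, its mean tends to $0$ with $\rho$, and the variances involved are at most $D\rho$. By (F3), outside an event of probability $2J^D\exp(-c\eps^2\ell^d)$, all these suprema, for $W$ and for $W'$, are at most $\eps/4$.

Assume this, as well as the event in the statement. Let $t\in[1/(\rho m),1/M]^D$, and let $s=t$ if $*=\whr$ and $0\leq s\leq t$ if $*=\hr$. Round the coordinates of $s$ and $t$ up to $\{t_1,\ldots,t_J\}$, obtaining $\hat s$ and $\hat t$. The pair $(1/\hat s,1/\hat t)$ is admissible, and in both cases the $\nu$th coordinate moves by at most $\max\{\rho\hat t_\nu,1/m\}=\rho\hat t_\nu$. Hence
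$$W(s)-W'(t)\geq-(M^{-1/4}+\eps/2)|\hat t|^{1/2}\geq-\eps|t|^{1/2}.$$
By scaling, the probability that this holds for all such $s,t$ is bounded by \eqref{eq; CM} with $T=\rho m/M$. Since $\log T\sim\ell$ and $\eps$ is arbitrary, the claim follows.
\end{proof}

\begin{lemma}\label{lem; upper}
We have $\PP(\Theta\leq_*\Theta')\leq\exp(-(d\gamma-o(1))n\ell^D)$.
\end{lemma}

\begin{proof}
Let $E,E'$ be as in Lemma \ref{lem; O}, and put $X=E-1$ and $X'=E'-1$. Apply (F4) independently in every cell of both arrays. We obtain independent Gaussian cell arrays $g,g'$ such that the variables
$$w_K=\Big|\sum_{x\in K}(X(x)-g(x))\Big|+\sum_{x\in K}g(x)^2\qquad(K\text{ a cell})$$
and their analogues $w'_K$ are independent and satisfy $\EE e^{cw_K}\leq n^C$. By Markov's and Bernstein's inequalities, outside an event of probability $e^{-n\ell^d}$ we have
\begin{equation}\label{eq; typical}
\sum_K(w_K+w'_K)\leq n\ell^{C_1},\qquad\Big|\sum_{y\leq x}X(y)\Big|+\Big|\sum_{y\leq x}X'(y)\Big|\leq\ell^{C_1}\big(\sqrt{n|x|}+n\big)\quad\text{for all }x,
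\end{equation}
where $C_1$ is a constant. Assume \eqref{eq; typical}. Call $(k,i)$ \emph{good} if $i\geq n/\ell$ and the cells of the $k$th arm with $x_k=i$ contribute at most $\ell^{C_1+1}$ to the first sum. All but $(d+1)n/\ell$ of the $dn$ pairs are good.

Let $(k,i)$ be good, $z\in\Gamma$ and $x=(i,z)_k$. The box $\{y\leq x\}$ consists of the box $\{y\leq(m,z)_k\}$ and of whole cells of the $k$th arm. Therefore
$$B_kX(x)=G^k_i(z)+O\Big(\frac{\ell^C}{|z|}\Big),\qquad AX(x)=\frac{i-m}i\bar G^k_i(z)+O\Big(\frac{\ell^C}{|z|}+\ell^C\sqrt{\frac m{n|z|}}\Big).$$
By the Cauchy--Schwarz inequality, $G^k_i(z)$ and $\bar G^k_i(z)$ are $O(\ell^C|z|^{-1/2})$. Since $|z|\geq M$ and $m/n\leq1/M$, we obtain
$$h_kE(x)=\frac{B_kX(x)-AX(x)}{1+AX(x)}=\xi^k_i(z)+O\big(\ell^CM^{-1/2}|z|^{-1/2}\big),$$
and similarly for $E'$. So if $(E,E')\in\mathcal O$, then for every good pair
$$\xi^k_i(z)-\xi'^k_i(z')\geq-M^{-1/3}|z'|^{-1/2}\quad\text{for all admissible }(z,z')\in\Gamma^2.$$
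By Lemma \ref{lem; helmert}, these events, indexed by all $(k,i)$ with $i\geq n/\ell$, are independent and have probability at most $\pi_n$. Summing over the possible sets of good pairs,
$$\PP((E,E')\in\mathcal O)\leq e^{-n\ell^d}+2^{dn}\pi_n^{dn-(d+1)n/\ell}.$$
Lemma \ref{lem; grid} completes the proof.
\end{proof}

The lower bound is harder, because all the inequalities \eqref{eq; O} must hold at once, including those for which a Gaussian approximation is not available. We make three preparations: a deterministic tilt that creates a margin in every inequality, a choice of the cell averages, and a bound on everything else. Only the second affects the leading term. Let $\alpha=1/(16D)$, fix $0<\eps<1/8$ and define
$$q(x)=\max_{k\in[d]}\Big(\frac n{x_k}\Big)^\alpha\prod_{j\neq k}x_j^{-1/2},\qquad\mu=\min\{q,1/q\},\qquad u=-\frac{\eps q}{1+q}.$$
The maximum is attained at the index of a largest coordinate. For $x=(i,z)_k$ and $y\leq x$,
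\begin{equation}\label{eq; q}
\Big(\frac ni\Big)^\alpha|z|^{-1/2}\leq q(x)\leq\Big(\frac ni\Big)^\alpha,\qquad\Big(\frac{|x|}{|y|}\Big)^\alpha\leq\frac{q(y)}{q(x)}\leq\Big(\frac{|x|}{|y|}\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem; drift}
The following hold.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\sum_xu(x)^2\leq C\eps^2n\ell^D$.
\item If $f\in\{q,\mu\}$, then $Af\leq2^df$ and $B_kf\leq2^df$. If $|B_kR|\leq\delta\mu$ for an array $R$, then $|AR|\leq2\delta\mu$.
\item Outside the core, $q\leq(2M)^{1/16}$ and $q\leq(2M)^{1/8}\mu$.
\item There is $c_1=c_1(d)>0$ such that $H_ku(x)\geq c_1\eps\mu(x)$ whenever $x_k\geq2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), note that $\sum_xq(x)^2\leq d\sum_i(n/i)^{2\alpha}\sum_z|z|^{-1}$. By \eqref{eq; q}, both functions in (b) satisfy $f(y)\leq(|x|/|y|)^{1/2}f(x)$ for $y\leq x$. Thus (b) follows from $\frac1i\sum_{a\leq i}\sqrt{i/a}\leq2$ and \eqref{eq; AH}. Part (c) follows from \eqref{eq; q} with a direction in which $i>m$.

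For (d), let $x=(i,z)_k$. Then $H_ku(x)$ is the average of the nonnegative numbers $u((i,w)_k)-u((a,w)_k)$ over $a\leq i$ and $w\leq z$. A proportion at least $2^{-D}/3$ of the terms have $a\leq i/2$ and $w\geq z/2$. For these, $q_0=q((i,w)_k)$ lies between $q(x)$ and $2^{D/2}q(x)$, and $q((a,w)_k)\geq2^\alpha q_0$. So each of them is at least
$$\frac{\eps(2^\alpha-1)q_0}{(1+q_0)(1+2^\alpha q_0)}\geq c\eps\mu(x).$$
This proves (d).
\end{proof}

In the next two lemmas $V,V'$ are independent arrays of independent standard exponential variables, and $g,g'$ are the cell arrays formed by the averages of $V-1$ and $V'-1$ over the cells. The point of (ii) below is that arranging the inequalities in one direction does not spoil those in the other directions.

\begin{lemma}\label{lem; cells}
With probability at least $e^{-o(n)}p(n)^{dn}$, all of the following hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
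\item $\xi^k_i(z)\geq\xi'^k_i(z')$ for all $k,i$ and all admissible $(z,z')$.
\item $H_jg^k\geq-M^{-1/2}q$ and $H_jg'^k\leq M^{-1/2}q$ on $[n]^d$, for all $j\neq k$.
\item $|g|,|g'|\leq\ell^{d+1}N^{-1/2}$ on every cell, where $N$ is its size.
\end{enumerate}
\end{lemma}

\begin{proof}
By Stirling's formula, the density of $\sqrt N$ times a cell average, at a point $y$ with $y^2\leq N/4$, is the standard normal density multiplied by $\exp(O((1+|y|^3)/\sqrt N))$. By \eqref{eq; size}, on (iii) the product of these factors over all cells is $\exp(O(n\ell^CM^{-1/2}))=e^{o(n)}$. So we may assume that $g,g'$ are independent Gaussian cell arrays.

Consider (i). The function $G(z)$ in \eqref{eq; G} is the mean value of $W$ at a random rounding of $1/z$. Namely, take independent uniform variables $U_1,\ldots,U_D$ on $[0,1]$, and round $\min\{1/z_\nu,t_1\}\in[t_{j+1},t_j]$ up if its relative position in that interval exceeds $U_\nu$, and down otherwise. For fixed $U_1,\ldots,U_D$ this rounding preserves order. Suppose that $Y\geq0$ on $[1/n,1]^D$, an event of probability $p(n)$. Let $s,t$ be the roundings of $1/z,1/z'$ for an admissible pair. If $t$ has a zero coordinate then $W(s)=W'(t)=0$, and otherwise $W(s)-W'(t)\geq Y(t)\geq0$. Averaging gives $G(z)\geq G'(z')$. By Lemma \ref{lem; helmert}, (i) is therefore an intersection of at most $dn$ independent events, one for each $(k,i)$, of probability at least $p(n)$ each. It remains to show that, given (i), both (ii) and (iii) have probability $1-o(1)$.

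For (ii), let $x=(i,z)_k$. We may assume that $i>m$ and $x_j\geq2$, since otherwise $H_jg^k(x)=0$. Then $H_jg^k(x)$ is $1/i$ times a sum of $i-m$ independent centered Gaussian terms. The $a$th term is the difference between the averages of $g^k((a,w)_k)$ over a face of the box $\{w\leq z\}$ and over the whole box. By \eqref{eq; size} and the triangle inequality in $L^2$, its standard deviation is at most $\ell^C|z|^{-1/2}$. Hence that of $H_jg^k(x)$ is at most $\ell^Cm^{-1/2}q(x)$. As $m/M=n^{1-o(1)}$, a union bound shows that (ii) has unconditional probability $1-o(1)$.

Now use as coordinates the coefficients, in the sense of \eqref{eq; G}, of the functions $\xi^k_i$, $-\xi'^k_i$, $-\bar G^k_n$ and $\bar G'^k_n$. They are independent normal variables. The event (i) is increasing in them, since the functions $\varphi_1,\ldots,\varphi_J$ are nonnegative. By \eqref{eq; AH} and \eqref{eq; ident}, $H_jg^k(x)$ is a nonnegative combination of differences $F(z^-)-F(z)$, where $z^-\leq z$ and $F$ is $-\bar G^k_n$ or one of the $\xi^k_a$. These differences are increasing in the coefficients of $F$, since $\varphi_1,\ldots,\varphi_J$ are nonincreasing. The same applies to $-H_jg'^k(x)$. Thus (ii) is increasing too, and by (F1) conditioning on (i) does not decrease its probability.

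For (iii), note that $\sqrt N$ times the value of $g$ on a cell is a linear functional of $G^k_i$, which does not depend on $i$ and has variance $1$. Apply these functionals to all $\xi^k_i,\xi'^k_i,\bar G^k_n,\bar G'^k_n$. Each of the at most $n\ell^C$ resulting variables has variance at most $1$ and depends on at most one of the independent events that make up (i). Given (i), the probability that one of them exceeds $\ell^D$ in absolute value is thus at most $n\ell^Ce^{-\ell^{2D}/2}/p(n)=o(1)$. If none does, then $G^k_i=\xi^k_i+\bar G^k_i$ and \eqref{eq; ident} give $\sqrt N|g|\leq(3+\ell)\ell^D$, and likewise for $g'$.
\end{proof}

\begin{lemma}\label{lem; rest}
Fix $\delta>0$ and let $R=(1\pm u)(V-1-g)$, with either sign. Uniformly over $g$ with $|g|<1$,
$$\PP\big(|B_kR|\leq\delta\mu\text{ on }[n]^d\text{ for all }k\ \big|\ g\big)\geq\exp(-o(n\ell^D)).$$
\end{lemma}

\begin{proof}
Given $g$, the restrictions of $V$ to the cells are uniform on simplices, the other entries are exponential, and all of these are independent. So $R$ is centered and log-concave. The covariance of the uniform distribution on a simplex gives, for a cell $K$ and real numbers $a_x,a$,
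\begin{equation}\label{eq; var}
\Var\Big(\sum_{x\in K}a_xV(x)\ \Big|\ g\Big)\leq4\sum_{x\in K}(a_x-a)^2.
\end{equation}
In particular, the sum of $R$ over any set of $N$ points has conditional variance at most $CN$. Put $\Sigma_{k,i}(z)=\sum_{w\leq z}R((i,w)_k)$ and $\delta_i=\delta(i/n)^\alpha$. By \eqref{eq; q}, $\mu((i,z)_k)\geq(i/n)^\alpha|z|^{-1/2}$, so it suffices to ensure that
\begin{equation}\label{eq; goal}
|\Sigma_{k,i}(z)|\leq\delta_i|z|^{1/2}\qquad\text{for all }k,i,z.
\end{equation}

Cover $[n]^D$ by $O(\ell^D)$ boxes $Q=\prod_\nu(2^{a_\nu-1},2^{a_\nu}]$ with integers $a_\nu\geq0$. Fix $k,i,Q$ and let $v=\prod_\nu2^{a_\nu}$. For $z\in Q\cap[n]^D$ and $r\geq1$, let $z^{(r)}$ be obtained by rounding each $z_\nu$ down to a multiple of $\max\{1,2^{a_\nu-r}\}$, and let $z^{(0)}=0$. Then $\Sigma_{k,i}(z)$ is a finite sum of the increments $\Sigma_{k,i}(z^{(r)})-\Sigma_{k,i}(z^{(r-1)})$. At level $r$ there are at most $2^{Dr}$ different increments, each with standard deviation at most $C2^{-r/2}\sqrt v$. We require them to be at most $c\delta_i2^{-r/4}\sqrt v$ in absolute value, which for small $c$ implies \eqref{eq; goal}.

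We apply Lemma \ref{lem; sidak} with $\beta=8D$ to all these requirements together. The contribution of $(k,i,Q)$ to the exponent is at most
\begin{equation}\label{eq; cost}
C\delta_i^{-8D}\sum_{r\geq1}2^{Dr}2^{-2Dr}\leq C\delta^{-8D}\sqrt{n/i}.
\end{equation}
Most triples contribute much less. Suppose that $i>m$ and $Q\subseteq[M,m]^D$, and let $y=z^{(r)}$ with $r\geq1$. All but at most $D\rho|y|$ of the points in the sum $\Sigma_{k,i}(y)$ lie in cells that the sum covers completely. Use \eqref{eq; var} with $a=1$ on these cells and with $a=0$ on the others. Since $q((i,w)_k)=(n/i)^\alpha|w|^{-1/2}$ on the $k$th arm and $v\geq M$, we get
$$\Var(\Sigma_{k,i}(y)\mid g)\leq C\rho|y|+4\sum_{w\leq y}u((i,w)_k)^2\leq C\rho v+CM^{1/8}\ell^D\leq C\rho v.$$
So the increments at level $r$ have standard deviation at most $C\min\{2^{-r/2},\rho^{1/2}\}\sqrt v\leq C2^{-7r/16}\rho^{1/16}\sqrt v$, and the right-hand side of \eqref{eq; cost} improves by a factor $\rho^{D/2}$.

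Only $O(\ell^{D-1/2})$ boxes are not contained in $[M,m]^D$. Summing separately over $i\leq m$ and $i>m$, the whole exponent is at most
$$C\delta^{-8D}\left(\sqrt{nm}\,\ell^D+n\ell^{D-1/2}+\rho^{D/2}n\ell^D\right),$$
which is $o(n\ell^D)$.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorems \ref{thm; plane} and \ref{thm; main}]
Theorem \ref{thm; plane} is the case $d=2$ of Theorem \ref{thm; main}. In view of Lemmas \ref{lem; exist}, \ref{lem; 34} and \ref{lem; upper}, only the lower bound on the probability in \eqref{eq; main} remains. Let $\delta=c_1\eps/6$ and define
\begin{align*}
E&=(1+u)V=1+u+g+ug+R,&R&=(1+u)(V-1-g),\\
E'&=(1-u)V'=1-u+g'-ug'+R',&R'&=(1-u)(V'-1-g').
\end{align*}
By Lemmas \ref{lem; cells} and \ref{lem; rest}, with probability at least $\exp(-(d\gamma+o(1))n\ell^D)$ the events (i)--(iii) hold and $|B_kR|,|B_kR'|\leq\delta\mu$ for all $k$. We claim that then $(E,E')\in\mathcal O$. The estimates below are uniform in the position, with $\eps$ fixed.

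By (iii), \eqref{eq; size} and \eqref{eq; q},
\begin{equation}\label{eq; small}
|g|\leq\ell^C\min\{q,M^{-1/2}\},\qquad|\bar G^k_i(z)|+|\xi^k_i(z)|\leq\ell^C\min\{|z|^{-1/2},M^{-1/2}\}.
\end{equation}
Let $x=(i,z)_k$ with $i\geq2$. If $x$ is in the core, every term of $H_kE(x)$ that comes from $g$ or $ug$ vanishes. Otherwise $\ell^CM^{-1/2}q(x)=o(\mu(x))$ by Lemma \ref{lem; drift}(c). In either case, (ii), \eqref{eq; small} and Lemma \ref{lem; drift}(b) give
$$\sum_{j\neq k}H_kg^j(x)+H_k(ug)(x)\geq-o(\mu(x)).$$
Next, $H_kg^k(x)=\xi^k_i(z)+o(\mu(x))$. This is trivial for $i\leq m$. For $i>m$ the difference is $\frac mi\bar G^k_i(z)$ by \eqref{eq; ident}. It is $o(q(x))$ because
$$\frac mi|z|^{-1/2}\leq\Big(\frac mn\Big)^\alpha\Big(\frac ni\Big)^\alpha|z|^{-1/2}\leq M^{-\alpha}q(x),$$
and it is $O(\ell^CM^{-1/2})=o(1/q(x))$ by Lemma \ref{lem; drift}(c). Finally, $|H_kR|\leq3\delta\mu$ and $H_ku(x)\geq6\delta\mu(x)$ by Lemma \ref{lem; drift}(b) and (d). Altogether,
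$$H_kE(x)\geq\xi^k_i(z)+(3\delta-o(1))\mu(x).$$
We also have $|AE-1|\leq\ell^Cq$. As $\xi^k_i=0$ unless $i>m$, it follows from \eqref{eq; small} that $\xi^k_i(z)(AE(x)-1)=o(\mu(x))$. So $H_kE(x)\geq\xi^k_i(z)AE(x)$ for large $n$. The same argument with the inequalities reversed applies to $E'$. Together with (i), this gives
$$h_kE((i,z)_k)\geq\xi^k_i(z)\geq\xi'^k_i(z')\geq h_kE'((i,z')_k)$$
for every admissible pair, which proves the claim.

It remains to remove the tilt. Let $\QQ$ be the law of $(E,E')$ and $\PP_0$ the law of $(V,V')$, and let $r=1/(4\eps)$. The density of an exponential law of rate $\lambda$ with respect to the standard one has $r$th moment
$$\frac{\lambda^r}{1+r(\lambda-1)}\leq e^{r^2(\lambda-1)^2}\qquad\text{if }r|\lambda-1|\leq\tfrac12.$$
Our rates $\lambda=1/(1\pm u(x))$ satisfy $|\lambda-1|\leq2|u(x)|\leq2\eps$. By H\"older's inequality and Lemma \ref{lem; drift}(a),
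$$\exp\big(-(d\gamma+o(1))n\ell^D\big)\leq\QQ(\mathcal O)\leq\PP_0(\mathcal O)^{1-4\eps}\exp\big(C\eps n\ell^D\big).$$
By Lemma \ref{lem; O}, $\PP_0(\mathcal O)=\PP(\Theta\leq_*\Theta')$. Let $n\to\infty$ and then $\eps\to0$.
\end{proof}

\section{The multivariate likelihood ratio order}\label{sec; lr}

On the line, the likelihood ratio order constrains only the ratio $\theta'/\theta$, at the price of a factor of order $1/n$ per point. For $d\geq2$ it also compares each row of $\theta$ with the next row of $\theta'$. This accounts for the second factor $1/n$.

\begin{proof}[Proof of Theorem \ref{thm; lr}]
Let $f,f'$ be the entrywise logarithms of two independent arrays of independent standard exponential variables. Their entries have density $\exp(y-e^y)\leq e^{-|y|}$. We need the probability that
\begin{equation}\label{eq; lr}
f(x)-f(x\wedge y)\leq f'(x\vee y)-f'(y)\qquad\text{for all }x,y\in[n]^d.
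\end{equation}
For the lower bound, require that $f(x)$ and $f'(x)-\frac1n\sum_jx_j$ lie in $[0,\frac1{2n}]$ for every $x$. This has probability at least $(c/n)^{2n^d}$. If $x\leq y$, both sides of \eqref{eq; lr} vanish. Otherwise the left-hand side is at most $\frac1{2n}$ and the right-hand side is at least $\frac1{2n}$.

For the upper bound we may assume that $d=2$, since the grid splits into $n^{d-2}$ disjoint planes. Define $y^1,\ldots,y^{2n}\in\R^n$ by $y^{2j-1}=f'(\cdot,j)$ and $y^{2j}=f(\cdot,j)$. Taking $x=(i+1,j)$ and $y=(i,j')$ in \eqref{eq; lr} shows that $f'(\cdot,j')-f(\cdot,j)$ is nondecreasing whenever $j\leq j'$. So each of the $2n-1$ vectors $y^{r+1}-y^r$ is monotone in a prescribed direction. The joint density is at most
$$\exp\Big(-\sum_{r=1}^{2n}\|y^r\|_1\Big)\leq\exp\Big(-\frac12\|y^1\|_1-\frac12\sum_{r=1}^{2n-1}\|y^{r+1}-y^r\|_1\Big).$$
Passing to $y^1$ and the differences has Jacobian $1$. Integrating, the probability is at most $4^n(4^n/n!)^{2n-1}\leq(C/n^2)^{n^2}$.
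\end{proof}

\section{Discussion}

We have seen that the univariate formula $2^{-(n-1)}$ is the first case of a rule that holds in every fixed dimension: on the logarithmic scale, a hazard rate order costs one persistence probability per slice. Several questions remain. We do not know the values of $\gamma_\whr(D)$ and $\gamma_\hr(D)$ for $D\geq2$. In the plane, it would be interesting to know whether the two probabilities in Theorem \ref{thm; plane} are $e^{O(n)}/n!$ and $e^{O(n)}/(n!)^{3/2}$. For the likelihood ratio order, one may ask whether $n^2\,\PP(\Theta\leq_\lr\Theta')^{1/n^d}$ converges. Finally, our results do not cover the dynamic multivariate hazard rate order \cite[6.D]{SS}, which conditions on exact failure times.

\begin{thebibliography}{99}

\bibitem{AT}
R.~J. Adler and J.~E. Taylor.
\newblock {\em Random fields and geometry}.
\newblock Springer, 2007.

\bibitem{BK}
E.~Ben-Naim and P.~L. Krapivsky.
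\newblock Slow kinetics of Brownian maxima.
\newblock {\em Physical Review Letters}, 113:030604, 2014.

\bibitem{Borell}
C.~Borell.
\newblock Convex measures on locally convex spaces.
\newblock {\em Arkiv f\"or Matematik}, 12:239--252, 1974.

\bibitem{CM}
N.~Christo and M.~Michelen.
\newblock Comparability of random permutations in the strong Bruhat order.
\newblock arXiv:2602.16625, 2026.

\bibitem{CKS}
E.~Cs\'aki, D.~Khoshnevisan, and Z.~Shi.
\newblock Boundary crossings and the distribution function of the maximum of Brownian sheet.
\newblock {\em Stochastic Processes and their Applications}, 90:1--18, 2000.

\bibitem{CCGO}
F.~D. Cunden, J.~Czartowski, G.~Gramegna, and A.~de~Oliveira~Junior.
\newblock Relative volume of comparable pairs under semigroup majorization.
\newblock arXiv:2410.23196, 2024.

\bibitem{FriedST}
S.~Fried.
\newblock On the restrictiveness of the usual stochastic order and the likelihood ratio order.
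\newblock {\em Statistics and Probability Letters}, 170:109012, 2021.

\bibitem{FriedHR}
S.~Fried.
\newblock The restrictiveness of the hazard rate order and the moments of the maximal coordinate of a random vector uniformly distributed on the probability $n$-simplex.
\newblock arXiv:2108.00487, 2021.

\bibitem{Holley}
R.~Holley.
\newblock Remarks on the FKG inequalities.
\newblock {\em Communications in Mathematical Physics}, 36:227--231, 1974.

\bibitem{HKS}
T.~Hu, B.-E. Khaledi, and M.~Shaked.
\newblock Multivariate hazard rate orders.
\newblock {\em Journal of Multivariate Analysis}, 84:173--189, 2003.

\bibitem{JKM}
V.~Jain, M.~Kwan, and M.~Michelen.
\newblock Entangled states are typically incomparable.
\newblock arXiv:2406.03335, 2024.

\bibitem{KR}
S.~Karlin and Y.~Rinott.
\newblock Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions.
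\newblock {\em Journal of Multivariate Analysis}, 10:467--498, 1980.

\bibitem{KMT}
J.~Koml\'os, P.~Major, and G.~Tusn\'ady.
\newblock An approximation of partial sums of independent RV's, and the sample DF. II.
\newblock {\em Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 34:33--58, 1976.

\bibitem{LS}
W.~V. Li and Q.-M. Shao.
\newblock Lower tail probabilities for Gaussian processes.
\newblock {\em The Annals of Probability}, 32:216--242, 2004.

\bibitem{Molchan}
G.~Molchan.
\newblock Unilateral small deviations of processes related to the fractional Brownian motion.
\newblock {\em Stochastic Processes and their Applications}, 118:2085--2097, 2008.

\bibitem{Nelson}
E.~Nelson.
\newblock The free Markoff field.
\newblock {\em Journal of Functional Analysis}, 12:211--227, 1973.

\bibitem{Pitt}
L.~D. Pitt.
\newblock Positively correlated normal variables are associated.
\newblock {\em The Annals of Probability}, 10:496--499, 1982.

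\bibitem{Prekopa}
A.~Pr\'ekopa.
\newblock On logarithmic concave measures and functions.
\newblock {\em Acta Scientiarum Mathematicarum}, 34:335--343, 1973.

\bibitem{SS}
M.~Shaked and J.~G. Shanthikumar.
\newblock {\em Stochastic orders}.
\newblock Springer, 2007.

\bibitem{Sidak}
Z.~\v Sid\'ak.
\newblock Rectangular confidence regions for the means of multivariate normal distributions.
\newblock {\em Journal of the American Statistical Association}, 62:626--633, 1967.

\bibitem{Spencer}
J.~Spencer.
\newblock Six standard deviations suffice.
\newblock {\em Transactions of the American Mathematical Society}, 289:679--706, 1985.

\bibitem{VW}
S.~R.~S. Varadhan and R.~J. Williams.
\newblock Brownian motion in a wedge with oblique reflection.
\newblock {\em Communications on Pure and Applied Mathematics}, 38:405--443, 1985.

\end{thebibliography}
\end{document}
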